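# Optimal Order of Accuracy of High-Dimensional AICs after Selection of Redundancy Models in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with estimating the AIC type of risk of a redundancy model that has been selected from the data. We consider a fixed number of normal populations with a common unknown covariance matrix and bounded discriminant roots. The dimension $p$ and the sample size $N$ satisfy $p/N\le c_0<1$, and the candidate list has at most $\exp(H)$ models, where $H\le p$ and $H\to\infty$. The criterion HAIC of Sakurai, Nakada and Fujikoshi estimates all risk differences in the list with error $O_p(\sqrt{NH})$. We show that, in the worst case over lists and selection rules, no criterion improves this order, even if it is designed for one known rule and evaluates only the selected model. We construct a rule whose selected model is better or worse than a fixed model by order $\sqrt{NH}$, while no statistic can tell which with probability above $1/2+o(1)$. If the bound on the roots is large enough, the rule can be made to minimize HAIC up to any prescribed fraction of this gap. For two groups of equal size and $H$ proportional to $N$, the error rate of the selected Fisher rule has no uniformly consistent estimator.

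*AMS 2000 subject classification:* primary 62H30; secondary 62C20

*Key Words and Phrases:* AIC, Discriminant analysis, HAIC, High-dimensional case, Lower bound, Post-selection inference, Selection of variables.

## 1. Introduction

This paper deals with the accuracy that a criterion for selecting variables in discriminant analysis can attain. Fujikoshi (1985) corrected the bias of AIC for redundancy models in large samples, and Fujikoshi (2002) treated two groups in high dimensions. Sakurai, Nakada and Fujikoshi (2012) proposed HAIC, which is asymptotically unbiased for multiple groups when the dimension is proportional to the sample size. For later refinements in normal regression, see Matsuda (2024) and Wakaki and Yanagihara (2025).

These results concern a model fixed in advance, whereas the model that is finally used has been chosen from the same data. For Gaussian regression, Leeb (2008, 2009) showed that suitable criteria remain accurate over a list of models whose logarithmic size is small relative to the sample size. The list of all subsets of variables is too long for this. One might hope to correct HAIC once more, using knowledge of the selection rule, for instance by cross-validation or the bootstrap. A lower bound for estimating all risks simultaneously would not exclude this, since the corrected criterion need only be accurate at the selected model.

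Some impossibility results are known. Leeb and Pötscher (2006) showed that the distribution of a post-selection estimator cannot be estimated uniformly consistently, through local alternatives in fixed dimension. Luo and Barber (2024) gave limits for distribution-free tests that treat an algorithm as a black box. Closest to this paper are Gastpar, Nachum, Shafer and Weinberger (2024), who gave known learning rules whose loss cannot be estimated. Their examples are overparameterized problems with noiseless binary labels. We do not know of such a result for normal populations with $p<N$.

In this paper we determine the optimal worst-case order of error for normal populations with a fixed number of groups, bounded roots and $p/N\le c_0<1$. For lists of at most $\exp(H)$ models, with $H\le p$ and $H\to\infty$, the order is $\sqrt{NH}$. HAIC attains it (Theorem 3.1, an analogue of Leeb's bounds). Our main result is the matching lower bound for all estimators (Theorem 4.1). For a large enough bound on the roots, it holds for a rule that nearly minimizes HAIC (Theorem 4.2). It also applies to the misclassification probability for two groups of equal size (Theorem 4.3). The rule is constructed for the purpose, and we do not prove the bound for the exact minimizer of HAIC.

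Like Gastpar et al. (2024), we use a posterior distribution that is split between nearly orthogonal hypotheses. We produce the split by running a code of length $m$ at its decoding threshold. The $\sqrt m$ fluctuations of the log-likelihood there are familiar in coding theory (see Polyanskiy, Poor and Verdú (2010)), and they make a split rare. The new step is that one unknown covariance matrix can hold many more than $\sqrt m$ independent copies of the code, while a choice of variables can isolate any one copy.

## 2. Preliminaries

Let $X$ consist of independent samples of sizes $N_i\ge1$ from $N_p(\boldsymbol\mu^{(i)},\Sigma)$, $i=1,\dots,q+1$. Put $N=\sum N_i$, and denote the parameters by $\Theta$. Let $W$ and $B$ be the within-groups and between-groups matrices of sums of squares and products, and put

$$S=\frac WN,\quad V=\frac{W+B}N,\quad \bar{\boldsymbol\mu}=\sum_i\frac{N_i}N\boldsymbol\mu^{(i)},\quad \Xi=\sum_i\frac{N_i}N(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})'.$$

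Let $\mathcal P_\omega$ be the set of $\Theta$ for which the largest root of $\Sigma^{-1}\Xi$ is at most $\omega$. We write $\|\cdot\|$ for the Euclidean or operator norm.

For $j\subset\{1,\dots,p\}$ with $k$ elements, a subscript $j$ denotes the part of a vector or matrix belonging to these variables. The redundancy model $M_j$ states that the conditional distribution of the other variables given $\boldsymbol x_j$ is the same in all groups. Let $\hat\Theta_j$ be its maximum likelihood estimator, $f$ the density of $X$, and $Z$ an independent copy of $X$. Define

$$\ell_j=-2\log f(X;\hat\Theta_j),\qquad L_j=\mathrm E_Z[-2\log f(Z;\hat\Theta_j)],\qquad R_j=\mathrm E[L_j].$$

Thus $R_j$ is the AIC type of risk and $L_j$ is the realized loss. A *list* $\mathcal J$ is a nonrandom family of subsets, and a *selection rule* is a statistic $\hat j$ with values in $\mathcal J$. By $R_{\hat j}$ we mean $R_j$ evaluated at $j=\hat j$. Only differences between models matter for selection, so these are our targets. Our framework is

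$$\mathrm{HD}:\quad q\text{ fixed},\quad N\to\infty,\quad p/N\le c_0<1,\quad H\to\infty,\quad H\le p.$$

Choose a $(q+1)\times q$ matrix $O$ with orthonormal columns orthogonal to $(\sqrt{N_i/N})_i$, and put

$$A=\bigl(\sqrt{N_1/N}\,\boldsymbol\mu^{(1)},\dots,\sqrt{N_{q+1}/N}\,\boldsymbol\mu^{(q+1)}\bigr)O.$$

The pair $(\bar{\boldsymbol\mu},A)$ is a one-to-one linear reparametrization of the means. Define $\hat A$ in the same way from the sample means, and put $D=\hat A-A$ and $\boldsymbol d=\bar{\boldsymbol x}-\bar{\boldsymbol\mu}$, where $\bar{\boldsymbol x}$ is the overall sample mean. Then $\Xi=AA'$ and $V=S+\hat A\hat A'$. The columns of $\sqrt N(\boldsymbol d,D)$ are independent $N_p(\boldsymbol0,\Sigma)$ vectors, independent of $W\sim W_p(N-q-1,\Sigma)$.

The fitted conditional distribution given $\boldsymbol x_j$ is the same under $M_j$ and $M_\emptyset$. Cancelling it, we obtain

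$$\lambda_j:=\frac{\ell_j-\ell_\emptyset}N=\log\frac{|S_j|}{|V_j|}=-\log|I_q+\hat A_j'S_j^{-1}\hat A_j|,\tag{2.1}$$

$$F_j:=\frac{L_j-L_\emptyset}N=\lambda_j+\mathrm{tr}\,S_j^{-1}(\Sigma_j+\boldsymbol d_j\boldsymbol d_j'+D_jD_j')-\mathrm{tr}\,V_j^{-1}(\Sigma_j+\boldsymbol d_j\boldsymbol d_j'+A_jA_j').\tag{2.2}$$

Put

$$\beta(k)=\frac{Nk(N+q+1)}{N-k-q-2}-\frac{Nk(N+1)}{N-k-2}=\frac{Nkq(2N-k-1)}{(N-k-q-2)(N-k-2)}.$$

Under HD we have $\beta(k)=O(k)$. Apart from a term not depending on $j$, which we drop, the criterion (4.8) of Sakurai et al. (2012) is

$$\mathrm{HAIC}_j=N\lambda_j+\beta(k)+\frac{N(q^2+3q)-(N-q-2)\hat K_j}{N-k-2},$$

where

$$\hat K_j=2(q+2)\hat\eta_1-\hat\eta_2-\hat\eta_1^2,\qquad \hat\eta_i=(1-k/N)^{-i}\{\mathrm{tr}(I_k+W_j^{-1}B_j)^{-i}-(k-q)\}.$$

The quantity in braces lies in $[0,q]$. Hence, with a nonrandom bound on the remainder,

$$\mathrm{HAIC}_j=N\lambda_j+\beta(k)+O(1).\tag{2.3}$$

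Their evaluation of the bias term, in their (2.11) and (3.11), gives

$$N\,\mathrm E(F_j-\lambda_j)=\beta(k)+O(1).\tag{2.4}$$

This is uniform in $j$ and $\Theta\in\mathcal P_\omega$, since their Theorem 3.1 reduces the expectation exactly to a $q$-dimensional one with roots at most $\omega$.

We use three standard facts. The first two are in Boucheron, Lugosi and Massart (2013), and the third is in Davidson and Szarek (2001).

- **(G1)** A $K$-Lipschitz function $g$ of a standard normal vector satisfies $\mathrm P(|g-\mathrm Eg|>x)\le2\exp\{-x^2/(2K^2)\}$.
- **(G2)** A smooth function $g$ of such a vector satisfies $\mathrm{Var}(g)\le\mathrm E\|\nabla g\|^2$.
- **(G3)** For $n\ge k$, the singular values of an $n\times k$ standard normal matrix are within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2\exp(-x^2/2)$.

## 3. Uniform Evaluation of the Error of HAIC

The following two lemmas are proved in the Appendix. In this section the positive constants $c$ and $C$ depend only on $q,c_0,\omega$.

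**Lemma 3.1.** *Let $p/N\le c_0$, $\Theta\in\mathcal P_\omega$, and let $N$ be large. There is an event $\mathcal G$ with $\mathrm P(\mathcal G^c)\le4\exp(-cN)$ such that, for every $j$, every $x\ge1$, and $g=\lambda_j$ or $F_j$,*

$$\mathrm P\bigl(\mathcal G\cap\{|g-\mathrm Eg|>C\sqrt{x/N}\}\bigr)\le2\exp(-x).$$

**Lemma 3.2.** *Let $\Theta\in\mathcal P_\omega$, and suppose that for some $\alpha\le1/2$,*

$$\|\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2}-I_k\|\le\alpha,\qquad\|\Sigma_j^{-1/2}(\boldsymbol d_j,D_j)\|\le\alpha.\tag{3.1}$$

*Then $F_j$ differs from $-\log|I_q+A_j'\Sigma_j^{-1}A_j|$ by at most $C\alpha^2$.*

By (2.3) and (2.4),

$$\mathrm{HAIC}_j-(R_j-R_\emptyset)=N(\lambda_j-\mathrm E\lambda_j)+O(1),$$

$$(L_j-L_\emptyset)-(R_j-R_\emptyset)=N(F_j-\mathrm EF_j).$$

Applying Lemma 3.1 with $x=2H$ and summing over the list, we obtain the following theorem.

**Theorem 3.1.** *Assume HD, $\Theta\in\mathcal P_\omega$ and $|\mathcal J|\le\exp(H)$. For large $N$, with probability at least $1-4\exp(-H)-4\exp(-cN)$,*

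$$\max_{j,j'\in\mathcal J}\bigl|(\mathrm{HAIC}_j-\mathrm{HAIC}_{j'})-(Q_j-Q_{j'})\bigr|\le C\sqrt{NH}$$

*for both $Q=R$ and $Q=L$. In particular, the bound holds at the model chosen by any selection rule.*

The high-dimensional correction is needed here. AIC and CAIC have $2qk+O(1)$ in place of $\beta(k)$, and the difference is of order $N$ when $k/N$ has a positive limit.

## 4. Lower Bounds for Arbitrary Criteria

### 4.1 Main Results

**Theorem 4.1.** *Assume HD and fix $\omega>0$. There is $c=c(q,c_0,\omega)>0$ such that for all large $N$ there exist*

- *a list $\mathcal J$ containing $j_0=\{1\}$ with $|\mathcal J|\le\exp(H)$, and a selection rule $\hat j$;*
- *a prior distribution on finitely many points of $\mathcal P_\omega$, all having the same mean vectors and satisfying $\|\Sigma-I_p\|\le1/2$;*
- *a number $\delta_N\ge c\sqrt{NH}$ and a sign $\sigma=\sigma(X,\Theta)\in\{-1,1\}$,*

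*with the following properties under the joint distribution of $(\Theta,X)$.*

(i) *With probability tending to one, $\sigma(Q_{\hat j}-Q_{j_0})\ge\delta_N$ for both $Q=R$ and $Q=L$.*

(ii) *$\sup_{\hat\sigma}\mathrm P\{\hat\sigma(X)=\sigma\}\to1/2$, where the supremum is over all statistics.*

**Theorem 4.2.** *Assume HD. For every $\varepsilon>0$ there are $\omega$ and $c>0$ for which Theorem 4.1 holds together with the following property.*

(iii) *With probability tending to one, $\mathrm{HAIC}_{\hat j}\le\min_{j\in\mathcal J}\mathrm{HAIC}_j+\varepsilon\delta_N$.*

**Corollary 4.1.** *For the rule in either theorem, and for $Q=R$ or $L$,*

$$\liminf_{N\to\infty}\ \inf_g\ \sup_{\Theta\in\mathcal P_\omega}\mathrm P_\Theta\bigl\{|g(X)-(Q_{\hat j}-Q_{j_0})|\ge c\sqrt{NH}\bigr\}\ge\frac12,$$

*where the infimum is over all estimators.*

*Proof.* On the event in (i), an estimator with error less than $\delta_N$ has sign $\sigma$. Apply (ii) to its sign. □

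The estimator may use the rule, the prior and the true mean vectors. Independent randomization does not increase the supremum in (ii), so all forms of cross-validation and the bootstrap are covered.

### 4.2 Two Lemmas on Codes

Let $m\to\infty$ through multiples of 64, and put $r=\lfloor m^{3/4}\rfloor$ and $h=\sqrt{m/N}$. The first lemma is a form of the Gilbert–Varshamov construction. The second is the main technical step. Both are proved in the Appendix.

**Lemma 4.1.** *For large $m$ there is a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ of $2^{m/64}$ vectors with the following properties.*

(a) *Each vector has coordinate sum zero, and $|\boldsymbol c'\tilde{\boldsymbol c}|\le1/4$ for distinct $\boldsymbol c,\tilde{\boldsymbol c}\in\mathcal C$.*

(b) *A group of coordinate sign changes acts transitively on $\mathcal C$.*

(c) *For independent uniform $\boldsymbol c_1,\dots,\boldsymbol c_r\in\mathcal C$, the norm of the matrix $(\boldsymbol c_1,\dots,\boldsymbol c_r)$ is at most an absolute constant $K_0$ with probability tending to one.*

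For these random vectors, consider the regressions

$$\boldsymbol y_t=aU\boldsymbol c_t+\boldsymbol e_t,\qquad t=1,\dots,r.\tag{4.1}$$

Here the $N\times m$ matrix $U$ and the vectors $\boldsymbol e_t$ are standard normal, and are independent of each other and of the $\boldsymbol c_t$. Given $U,\boldsymbol y_1,\dots,\boldsymbol y_r$, the posterior distribution of $\boldsymbol c_t$ is

$$\pi_t(\boldsymbol c)\propto\exp(-\|\boldsymbol y_t-aU\boldsymbol c\|^2/2).$$

The log-odds against the true vector are

$$\Lambda_t=\log\frac{1-\pi_t(\boldsymbol c_t)}{\pi_t(\boldsymbol c_t)}=\log\sum_{\boldsymbol v}\exp\Bigl(a\boldsymbol e_t'U\boldsymbol v-\frac{a^2}2\|U\boldsymbol v\|^2\Bigr),\tag{4.2}$$

where $\boldsymbol v$ runs over the differences $\boldsymbol c-\boldsymbol c_t$ with $\boldsymbol c\ne\boldsymbol c_t$.

**Lemma 4.2.** *Let $m/N\le10^{-3}$. For large $m$ there is a nonrandom $a\in[h/12,h]$ such that $\mathrm E\Lambda_t^2\le Cm$ for an absolute constant $C$, and*

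$$\mathrm P\Bigl(\min_{t\le r}|\Lambda_t|\le m^{-1/8}\Bigr)\to1.$$

### 4.3 Construction and Proof of Theorem 4.1

Fix $\tau>0$ and a power of two $s\ge2$, and put $\eta=1/s$. A small constant $\kappa\in(0,10^{-3}]$ will be chosen last. Let $m$ be the largest power of $s$ not exceeding $\kappa H$. Then

$$m>\kappa H/s,\qquad h^2\le\kappa,\qquad 2m+1\le p.$$

Take $\mathcal C$ and $a$ from the two lemmas. Below, constants in $O(\cdot)$ may depend on $q,c_0,s,\tau$, but not on $\kappa$. Constants in $O_*(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $N\to\infty$ with $s,\tau,\kappa$ fixed.

*The covariance matrix.* We use the variable $x_1$, followed by two blocks of $m$ variables each. All remaining variables are independent standard normal in every group.

Index the second block by a vector space with $m$ points over the field with $s$ elements. This space has $(m-1)/(s-1)\ge r$ hyperplanes through the origin when $m$ is large. Choose $r$ of them, $J_1,\dots,J_r$. Each has $\eta m$ points, and any two share $\eta^2m$ points. Hence the vectors

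$$\boldsymbol w_0=\frac{\boldsymbol1}{\sqrt m},\qquad\boldsymbol w_t=\frac{\boldsymbol1_{J_t}-\eta\boldsymbol1}{\sqrt{\eta(1-\eta)m}}\quad(t=1,\dots,r)$$

are orthonormal, and

$$\boldsymbol g_t:=\boldsymbol1_{J_t}/\sqrt{\eta m}=\sqrt{1-\eta}\,\boldsymbol w_t+\sqrt\eta\,\boldsymbol w_0.$$

Draw $\boldsymbol c_1,\dots,\boldsymbol c_r$ independently and uniformly from $\mathcal C$. Give the first $2m+1$ variables the covariance matrix

$$\begin{pmatrix}1&0&0\\0&I_m&\Gamma'\\0&\Gamma&I_m+\Gamma\Gamma'\end{pmatrix},\qquad\Gamma=a\sum_{t=1}^r\boldsymbol w_t\boldsymbol c_t'.$$

*The means.* Put

$$\rho=\tau^2(1+2\eta^2),\qquad\gamma=2\tau^2\eta\sqrt{1-\eta}.$$

Take $\bar{\boldsymbol\mu}=\boldsymbol0$ and $A=(\boldsymbol\nu,\boldsymbol0,\dots,\boldsymbol0)$, where

$$\boldsymbol\nu'=\bigl(\sqrt{\rho+\gamma a/2},\ \ 2\tau\eta\,\boldsymbol w_0',\ \ \tau\eta^{-1/2}\boldsymbol w_0',\ \ \boldsymbol0'\bigr).$$

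On the event in Lemma 4.1(c), $\|\Gamma\|\le K_0h$. For small $\kappa$ this gives

$$\|\Sigma-I_p\|\le2K_0h\le\tfrac12,\qquad\boldsymbol\nu'\Sigma^{-1}\boldsymbol\nu\le2(s+3)\tau^2.\tag{4.3}$$

The prior in the theorem is the distribution of $\Theta$ conditioned on this event. Conditioning changes the joint distribution by $o(1)$ in total variation. It is therefore enough to prove (i)–(iii) for the unconditioned distribution, and we may use (4.3) in doing so.

*The list and the rule.* Let $j(t,\boldsymbol c)$ consist of the variables of the first block at which $\boldsymbol c$ is negative, together with the variables $J_t$ of the second block. Put

$$\mathcal J=\{j_0\}\cup\{j(t,\boldsymbol c):t\le r,\ \boldsymbol c\in\mathcal C\}.$$

Then $|\mathcal J|\le1+r2^{m/64}\le\exp(H)$.

Subtract the fixed group means above from the observations. Let $U$ be the resulting data matrix of the first block, and let $\boldsymbol y_t$ be that of the second block multiplied by $\boldsymbol w_t$. These statistics satisfy (4.1). The other variables, and the components of the second block orthogonal to $\boldsymbol w_1,\dots,\boldsymbol w_r$, are independent of everything in (4.1). Thus $\pi_t$ is the posterior distribution of $\boldsymbol c_t$ given all of $X$.

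Let $(\hat t,\hat{\boldsymbol c})$ be the first pair, in a fixed order, for which

$$|\pi_t(\boldsymbol c)-1/2|\le m^{-1/8}.\tag{4.4}$$

If there is none, take a fixed pair. Define $\hat j=j(\hat t,\hat{\boldsymbol c})$. Put $\sigma=-1$ if $\boldsymbol c_{\hat t}=\hat{\boldsymbol c}$, and $\sigma=1$ otherwise.

*Proof of (ii).* If $|\Lambda_t|\le m^{-1/8}$, then $(t,\boldsymbol c_t)$ satisfies (4.4). By Lemma 4.2, a pair satisfying (4.4) therefore exists with probability tending to one. Since $(\hat t,\hat{\boldsymbol c})$ is a function of $X$, we have $\mathrm P(\sigma=-1\mid X)=\pi_{\hat t}(\hat{\boldsymbol c})$. Hence

$$\sup_{\hat\sigma}\mathrm P(\hat\sigma=\sigma)=\tfrac12+\mathrm E\bigl|\pi_{\hat t}(\hat{\boldsymbol c})-\tfrac12\bigr|\to\tfrac12.$$

*Proof of (i).* Put $\psi_j=\boldsymbol\nu_j'\Sigma_j^{-1}\boldsymbol\nu_j$. For $j=j(t,\boldsymbol c)$, the vector $\boldsymbol\nu_j$, extended by zeros to the two blocks, is

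$$\tilde{\boldsymbol\nu}_j=\tau\begin{pmatrix}\eta(\boldsymbol w_0-\boldsymbol c)\\ \boldsymbol g_t\end{pmatrix},\qquad\|\tilde{\boldsymbol\nu}_j\|^2=\rho.\tag{4.5}$$

We have $\Sigma_j^{-1}=I-(\Sigma_j-I)+O(h^2)$ in operator norm. Also $\boldsymbol g_t'\Gamma=a\sqrt{1-\eta}\,\boldsymbol c_t'$ and $\boldsymbol c_t'\boldsymbol w_0=0$. Therefore

$$\psi_{j(t,\boldsymbol c)}=\rho+\gamma a\,\boldsymbol c_t'\boldsymbol c+O(h^2),\qquad\psi_{j_0}=\rho+\gamma a/2.\tag{4.6}$$

By (G3), with probability tending to one, (3.1) holds with $\alpha=O_*(h)$ for the set of the first $2m+1$ variables. It then holds for all its subsets. Lemma 3.2 gives, simultaneously for $j\in\mathcal J$,

$$F_j=-\log(1+\psi_j)+O(h^2).\tag{4.7}$$

For each fixed $j$ and each $\Theta$ satisfying (4.3), Lemma 3.1 gives $|F_j-\mathrm EF_j|=O(N^{-1/2})$ with probability at least $1/2$. This event intersects the event on which (4.7) holds. Since $N^{-1/2}=o(h)$, it follows uniformly that

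$$\mathrm EF_j=-\log(1+\psi_j)+O(h^2)+o(h).$$

Using (4.6) and $a\ge h/12$, we obtain for both $Q=R$ and $Q=L$, with probability tending to one,

$$Q_{\hat j}-Q_{j_0}=\frac{N\gamma a}{1+\rho}\Bigl\{\frac12-\boldsymbol c_{\hat t}'\hat{\boldsymbol c}+O(\sqrt\kappa)+o(1)\Bigr\}.$$

The quantity $1/2-\boldsymbol c_{\hat t}'\hat{\boldsymbol c}$ equals $-1/2$ when $\sigma=-1$, and is at least $1/4$ when $\sigma=1$. For small $\kappa$, (i) thus holds with

$$\delta_N=\frac{N\gamma a}{5(1+\rho)}\ge\frac{\gamma\sqrt{\kappa/s}}{60(1+\rho)}\sqrt{NH}.\tag{4.8}$$

Taking $s=2$ and $\tau^2=\omega/10$ in (4.3) completes the proof. □

### 4.4 Proof of Theorem 4.2

We use the same construction, with $s$ and $\tau$ large. All estimates below hold simultaneously over the list, with probability tending to one.

Let $\hat{\boldsymbol\nu}$ be the first column of $\hat A$, and put $\hat\psi_j=\hat{\boldsymbol\nu}_j'S_j^{-1}\hat{\boldsymbol\nu}_j$. Then $\hat\psi_j=\rho+O(h)$. The other columns of $\hat A_j$ have norm $O(h)$, so the last determinant in (2.1) is $1+\hat\psi_j+O(h^2)$. Since $\beta(k)=O(m)=O(Nh^2)$, (2.3) gives

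$$\frac{\mathrm{HAIC}_j}N=-\log(1+\rho)-\frac{\hat\psi_j-\rho}{1+\rho}+O(h^2).\tag{4.9}$$

Let $\tilde S=S+\boldsymbol d\boldsymbol d'+DD'$ be the sample covariance matrix about the true means. On the first $2m+1$ variables,

$$\|\tilde S-S\|=O(h^2),\qquad\|\tilde S-I\|=O_*(h),\qquad\|\hat{\boldsymbol\nu}-\boldsymbol\nu\|=O_*(h).$$

Let the indices 1 and 2 refer to the two blocks, and put

$$\xi_t(\boldsymbol c)=\boldsymbol w_t'\tilde S_{21}\boldsymbol c=\boldsymbol y_t'U\boldsymbol c/N.$$

Given $\Theta$, the variables

$$\boldsymbol g_t'(\hat{\boldsymbol\nu}-\boldsymbol\nu)_2,\qquad\boldsymbol g_t'\tilde S_{22}\boldsymbol g_t,\qquad\boldsymbol w_t'\tilde S_{21}\boldsymbol w_0,\qquad\xi_t(\boldsymbol c_t)\tag{4.10}$$

have means $0$, $1+a^2(1-\eta)$, $0$ and $a$, respectively. Their variances are $O(1/N)$. The sum of these variances over $t\le r$ is $O(r/N)=o(h^2)$, so all of them are within $o(h)$ of their means.

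For $j=j(t,\boldsymbol c)$, with vectors and matrices restricted to the two blocks,

$$\hat\psi_j-\rho=2\tilde{\boldsymbol\nu}_j'(\hat{\boldsymbol\nu}-\boldsymbol\nu)-\tilde{\boldsymbol\nu}_j'(\tilde S-I)\tilde{\boldsymbol\nu}_j+O(h^2).$$

Substitute (4.5). One resulting term is $\gamma\xi_t(\boldsymbol c)$. The terms involving the first three variables of (4.10) contribute $O(h^2)+o(h)$. The remaining terms are

$$2\tau\eta(\boldsymbol w_0-\boldsymbol c)'(\hat{\boldsymbol\nu}-\boldsymbol\nu)_1=O_*(\tau\eta h),$$

$$-\tau^2\eta^2(\boldsymbol w_0-\boldsymbol c)'(\tilde S_{11}-I)(\boldsymbol w_0-\boldsymbol c)=O_*(\tau^2\eta^2h),$$

$$-2\tau^2\eta^{3/2}\boldsymbol w_0'\tilde S_{21}(\boldsymbol w_0-\boldsymbol c)=O_*(\tau^2\eta^{3/2}h).$$

Since $\gamma\ge\tau^2\eta$, we get

$$\hat\psi_{j(t,\boldsymbol c)}-\rho=\gamma\bigl\{\xi_t(\boldsymbol c)+O_*\bigl((\tau^{-1}+\eta^{1/2})h\bigr)+O(h^2)+o(h)\bigr\}.\tag{4.11}$$

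For the single variable $x_1$, root-$N$ consistency gives $\hat\psi_{j_0}-\rho=\gamma a/2+o(h)$.

It remains to show that $(\hat t,\hat{\boldsymbol c})$ nearly maximizes $\xi_t(\boldsymbol c)$. Since $\|U\boldsymbol c\|^2/N=1+O(h)$ for all $\boldsymbol c\in\mathcal C$,

$$\log\frac{\pi_t(\boldsymbol c)}{\pi_t(\boldsymbol c_t)}=Na\{\xi_t(\boldsymbol c)-\xi_t(\boldsymbol c_t)+O(h^2)\}.$$

The left side is at most $\max_t|\Lambda_t|$. This is $o(m)$, because $\sum_t\mathrm E\Lambda_t^2\le Crm=o(m^2)$. At $(\hat t,\hat{\boldsymbol c})$ the left side is at least $-\log3$, by (4.4). As $Nah\ge m/12$, we conclude that

$$\max_{t,\boldsymbol c}\xi_t(\boldsymbol c)=a+O(h^2)+o(h),\qquad\xi_{\hat t}(\hat{\boldsymbol c})=a+O(h^2)+o(h).$$

Together with (4.8), (4.9) and (4.11), this gives

$$\frac{\mathrm{HAIC}_{\hat j}-\min_{j\in\mathcal J}\mathrm{HAIC}_j}{\delta_N}\le O_*(\tau^{-1}+s^{-1/2})+O(\sqrt\kappa)+o(1).$$

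Choose $s$ and $\tau$ so that the first term is below $\varepsilon/3$. Then choose $\kappa$ small enough for Section 4.3 and for the second term to be below $\varepsilon/3$. The theorem follows with $\omega=2(s+3)\tau^2$. □

### 4.5 Two-Groups Case

Let $q=1$ and $N_1=N_2$. Let $P_j$ be the conditional probability of misclassification, given $X$, of Fisher's linear rule based on $\boldsymbol x_j$, with equal prior probabilities.

**Theorem 4.3.** *Assume HD, $q=1$ and $N_1=N_2$. The rule in Theorem 4.1 or 4.2 can be chosen so that, for some constant $c'>0$,*

$$\liminf_{N\to\infty}\ \inf_g\ \sup_{\Theta\in\mathcal P_\omega}\mathrm P_\Theta\bigl\{|g(X)-P_{\hat j}|\ge c'\sqrt{H/N}\bigr\}\ge\frac12.$$

*In particular, if $H/N$ is bounded away from zero, $P_{\hat j}$ has no uniformly consistent estimator.*

*Proof.* The group means are $\pm\boldsymbol\nu$. Transform $\boldsymbol x_j$ so that $\Sigma_j=I$, and let $\boldsymbol u$ be the unit vector in the direction of $S_j^{-1}\hat{\boldsymbol\nu}_j$. With $\Phi$ the standard normal distribution function,

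$$P_j=\tfrac12\Phi(-\boldsymbol u'\boldsymbol\nu_j+\boldsymbol u'\boldsymbol d_j)+\tfrac12\Phi(-\boldsymbol u'\boldsymbol\nu_j-\boldsymbol u'\boldsymbol d_j).$$

On the event used for (4.7), the angle between $\boldsymbol u$ and $\boldsymbol\nu_j$ is $O(h)$. Hence $\boldsymbol u'\boldsymbol\nu_j=\sqrt{\psi_j}+O(h^2)$. The terms linear in $\boldsymbol u'\boldsymbol d_j=O(h)$ cancel, so

$$P_j=\Phi(-\sqrt{\psi_j})+O(h^2).$$

The number $P_*=\Phi(-\sqrt{\psi_{j_0}})$ is the same for all points of the prior. For small $\kappa$, (4.6) gives $\sigma(P_{\hat j}-P_*)\ge c'\sqrt{H/N}$ with probability tending to one. Apply (ii) to the sign of $g-P_*$. □

## 5. Concluding Remarks

Under HD and with bounded roots, Theorem 3.1 and Corollary 4.1 show that HAIC has the optimal worst-case order of error after selection. When $H=o(N)$, it estimates the risk difference of the selected model with error $o_p(N)$ for every list and rule. When $H$ is proportional to $N$, there is a rule for which no criterion does so uniformly.

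For the list of all subsets, take $H=p$. The optimal order is then $\sqrt{Np}$. Since $\beta(k)=O(p)$, the uncorrected statistic $\ell_j$ already has this order. Thus no correction improves on $-2\log$ likelihood by more than a constant factor in the worst case over rules.

We have not determined the optimal constant. Our rule searches an exponentially large code, and the theorems leave room for better estimators for particular rules. In Theorem 4.2 the constants $\omega$ and $c$ depend on $\varepsilon$, and we leave the case $\varepsilon=0$ open.

## A. Proofs of Lemmas 3.1, 3.2, 4.1 and 4.2

**Proof of Lemma 3.1.**

Put $n=N-q-1$. Represent the statistics through an $N\times p$ standard normal matrix $Y$. The first $q+1$ rows of $Y\Sigma^{1/2}$ form $\sqrt N(\boldsymbol d,D)'$, and its last $n$ rows have cross-product matrix $W$.

Call a matrix with $N$ rows *regular* if its norm is at most $3\sqrt N$ and its last $n$ rows have least singular value at least $(1-\sqrt{c_0})\sqrt N/2$. Let $\mathcal G$ be the event that $Y$ is regular. The bound on $\mathrm P(\mathcal G^c)$ follows from (G3).

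Fix $j\neq\emptyset$. Both $\lambda_j$ and $F_j$ are invariant under nonsingular transformations of $\boldsymbol x_j$. After standardizing, we have $\Sigma_j=I$ and $\|A_j\|\le\sqrt\omega$. The two statistics are then functions of the standard normal matrix $YO_j$, for a fixed $p\times k$ matrix $O_j$ with orthonormal columns. On $\mathcal G$ this matrix is regular. We now omit the subscript $j$.

On regular matrices, $\boldsymbol d,D,\hat A,S,V,S^{-1},V^{-1}$ are bounded and $CN^{-1/2}$-Lipschitz in operator norm. For the inverses this follows from the identity $S_1^{-1}-S_2^{-1}=S_1^{-1}(S_2-S_1)S_2^{-1}$. Moreover,

$$\mathrm{tr}(S^{-1}-V^{-1})=\mathrm{tr}\,\hat A'V^{-1}S^{-1}\hat A.\tag{A.1}$$

Thus (2.1) and (2.2) can be written with traces and determinants of order at most $q$. It follows that $g$ is bounded by $C$ and is $CN^{-1/2}$-Lipschitz in Frobenius norm on regular matrices.

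Extend $g$ from this set to a function $\bar g$ on all matrices, with the same bound and Lipschitz constant. To compare the means, note that

$$|g|\le C(1+\mathrm{tr}\,S^{-1})(1+\|(\boldsymbol d,D)\|^2).$$

The two factors are independent, and each diagonal element of $S^{-1}$ is distributed as $N/\chi^2_{n-k+1}$. Hence $\mathrm Eg^2\le CN^2$. By the Cauchy–Schwarz inequality, $|\mathrm Eg-\mathrm E\bar g|\le CN\exp(-cN/2)$. Applying (G1) to $\bar g$ gives the result. □

**Proof of Lemma 3.2.**

Standardize and omit $j$ as above. For $0\le u\le1$ put

$$S_u=I+u(S-I),\qquad A_u=A+uD,\qquad V_u=S_u+A_uA_u',$$

$$\phi(u)=\{\log|S_u|+\mathrm{tr}\,S_u^{-1}\}-\{\log|V_u|+\mathrm{tr}\,V_u^{-1}(I+AA')\}.$$

By (2.2), $F=\phi(1)+O(\alpha^2)$. Also $\phi(0)=-\log|I_q+A'A|$. Each expression in braces is stationary at $u=0$, because $S_0=I$ and $V_0=I+AA'$. Hence $\phi'(0)=0$. By (A.1),

$$\phi(u)=-\log|I_q+A_u'S_u^{-1}A_u|+\mathrm{tr}\,A_u'V_u^{-1}S_u^{-1}A_u-\mathrm{tr}\,A'V_u^{-1}A.$$

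The factors $A_u,S_u^{-1},V_u^{-1}$ are bounded in operator norm. Their first derivatives are $O(\alpha)$, and their second derivatives are $O(\alpha^2)$. The traces and the determinant have order $q$, so $|\phi''(u)|\le C\alpha^2$. Taylor's formula completes the proof. □

**Proof of Lemma 4.1.**

Draw $m/64$ independent uniform vectors from $\{\pm1\}^{m/2}$. For $z\in\mathbb F_2^{m/64}$, let $\boldsymbol b(z)$ be the coordinatewise product of the vectors indicated by $z$, and put

$$\boldsymbol c(z)=m^{-1/2}(\boldsymbol b(z)',-\boldsymbol b(z)')'.$$

The coordinate sums are zero. Coordinatewise multiplication by $(\boldsymbol b(z)',\boldsymbol b(z)')'$ maps $\boldsymbol c(\tilde z)$ to $\boldsymbol c(z+\tilde z)$, which gives (b).

We have $\boldsymbol c(z)'\boldsymbol c(\tilde z)=(2/m)\boldsymbol1'\boldsymbol b(z+\tilde z)$, and $\boldsymbol b(z)$ is uniform for $z\ne0$. By Hoeffding's inequality, (a) fails for some pair $z\ne\tilde z$ with probability at most $2^{m/64}\cdot2\exp(-m/64)\to0$. When it holds, the vectors $\boldsymbol c(z)$ are distinct.

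Independent uniform $z_1,\dots,z_r$ are linearly dependent with probability at most $2^{r-m/64}\to0$. If they are linearly independent, then $\boldsymbol b(z_1),\dots,\boldsymbol b(z_r)$ form a matrix of independent random signs. Its norm is at most an absolute constant times $\sqrt m$ with probability tending to one (Vershynin (2018), Theorem 4.4.5). So the failure probability in (c), averaged over the random code, tends to zero. By Markov's inequality, some choice of the code satisfies (a)–(c). □

**Proof of Lemma 4.2.**

By Lemma 4.1(b) and the invariance of $U$ under sign changes of its columns, the conditional distribution of $\Lambda_t$ given $\boldsymbol c_t$ does not depend on $\boldsymbol c_t$. We write $\Lambda=\Lambda_t$ and $\boldsymbol e=\boldsymbol e_t$. In (4.2) we have $3/2\le\|\boldsymbol v\|^2\le5/2$. Constants $C$ in this proof are absolute.

*Step 1: choice of $a$.* The arithmetic–geometric mean inequality in (4.2) gives

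$$\mathrm E\Lambda\ge\log(|\mathcal C|-1)-\tfrac54Na^2.$$

At $a=h/12$ this is positive for large $m$, since $(\log2)/64>5/576$.

Next, the square root of a sum is at most the sum of the square roots. Hence

$$\mathrm E\exp(\Lambda/2)\le\sum_{\boldsymbol v}\mathrm E\exp(-a^2\|U\boldsymbol v\|^2/8)\le|\mathcal C|(1+a^2/4)^{-N/2}.$$

At $a=h$ this is at most $2^{m/64}\exp(-m/10)<1$, so $\mathrm E\Lambda<0$ by Jensen's inequality. Since $\mathrm E\Lambda$ is continuous in $a$, we can fix $a\in[h/12,h]$ with $\mathrm E\Lambda=0$.

*Step 2: the variance.* The gradient of $\Lambda$ with respect to $(U,\boldsymbol e)$ is a convex combination of the gradients of the exponents in (4.2). These are

$$(a\boldsymbol e\boldsymbol v'-a^2U\boldsymbol v\boldsymbol v',\ aU\boldsymbol v),$$

and their Euclidean norms are at most $Ca(\|\boldsymbol e\|+\|U\|)$. By (G2) and (G3),

$$\mathrm E\Lambda^2\le CNa^2\le Cm.\tag{A.2}$$

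*Step 3: the size of the code.* The conditional entropy of $\boldsymbol c_t$ given $(U,\boldsymbol y_t)$ is

$$\mathrm E\log\{1+\exp(\Lambda)\}\le\log2+\mathrm E|\Lambda|\le C\sqrt m.$$

The mutual information of $\boldsymbol c_t$ and $\boldsymbol y_t$ given $U$ is at most the mean Kullback–Leibler divergence of $N_N(aU\boldsymbol c_t,I)$ from $N_N(\boldsymbol0,I)$, which is $Na^2/2$. Therefore

$$\log|\mathcal C|\le\tfrac12Na^2+C\sqrt m.\tag{A.3}$$

*Step 4: one regression.* Put $G=U'U/N$ and $\boldsymbol z=(U'U)^{-1/2}U'\boldsymbol e$. Then $\boldsymbol z$ is standard normal in $\mathbb R^m$, independently of $(U,\boldsymbol c_t)$. Write $\boldsymbol z=\chi\boldsymbol u$ with $\chi=\|\boldsymbol z\|$. The radius $\chi$ is independent of $(U,\boldsymbol c_t,\boldsymbol u)$, and $\Lambda=\varphi(\chi)$, where

$$\varphi(x)=\log\sum_{\boldsymbol v}\exp\Bigl(a\sqrt N\,x\,\boldsymbol u'G^{1/2}\boldsymbol v-\frac{Na^2}2\boldsymbol v'G\boldsymbol v\Bigr).$$

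The function $\varphi$ is convex. By (G3), $\|G-I\|\le1/6$ with probability tending to one. On this event $|\varphi'|\le2\sqrt m$. By (A.3), we also have for large $m$

$$\varphi(0)\le\log|\mathcal C|-\tfrac58Na^2\le-\tfrac18Na^2+C\sqrt m\le-\frac m{1200}.$$

Fix $K>0$, and consider the event

$$\mathcal E_K=\{\|G-I\|\le1/6,\ |\varphi(\sqrt m)|\le K\sqrt m\},$$

which is determined by $(U,\boldsymbol c_t,\boldsymbol u)$. When $\|G-I\|\le1/6$, we have $|\varphi(\sqrt m)|\le|\Lambda|+2\sqrt m\,|\chi-\sqrt m|$. Since $\mathrm E(\chi-\sqrt m)^2\le2$, (A.2) and Markov's inequality give

$$\mathrm P(\mathcal E_K^c)\le C/K^2+o(1).\tag{A.4}$$

On $\mathcal E_K$, for large $m$, the line through $(0,\varphi(0))$ and $(\sqrt m,\varphi(\sqrt m))$ has slope at least $\sqrt m/2400$. By convexity, $\varphi$ lies below this line on $[0,\sqrt m]$ and above it on $[\sqrt m,\infty)$. Hence $\varphi$ has a zero $x_*$ with $|x_*-\sqrt m|\le2400K$.

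If $|\chi-x_*|\le m^{-5/8}/2$, then $|\Lambda|\le m^{-1/8}$. By Stirling's formula, the density of $\chi-\sqrt m$ converges uniformly on bounded sets to that of $N(0,1/2)$. So there is $c_K>0$ such that, for large $m$,

$$\mathrm P(|\Lambda|\le m^{-1/8}\mid U)\ge c_Km^{-5/8}\,\mathrm P(\mathcal E_K\mid U).$$

*Step 5: all $r$ regressions.* By (A.4) and Markov's inequality, $\mathrm P(\mathcal E_K\mid U)\ge1/2$ except on an event of probability at most $2C/K^2+o(1)$. Given $U$, the variables $\Lambda_1,\dots,\Lambda_r$ are independent and identically distributed. Therefore

$$\mathrm P\Bigl(\min_t|\Lambda_t|>m^{-1/8}\Bigr)\le\frac{2C}{K^2}+o(1)+\exp\bigl(-c_Krm^{-5/8}/2\bigr).$$

The last term tends to zero, because $rm^{-5/8}\to\infty$. Letting $m\to\infty$ and then $K\to\infty$ proves the lemma. □
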